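\documentclass[12pt]{amsart}

\usepackage{amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Two minus signs]{Two minus signs: A short proof \\
that fortune favors the bold}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In a contest among evenly matched competitors, the most erratic one is the
most likely to win. Evans, Rivest and Stark made this precise for
Thurstonian choice models in which each score is a random sign times a
random magnitude. They computed an item's chance of winning from the rank
of its magnitude and then compared the distributions of the ranks.

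We give a shorter proof that uses neither ranks nor a formula for the chance
of winning. Boldness can cost an item the contest only when every sign is
positive, and reversing two signs turns each such loss into a gain. The same
argument gives strict inequalities for Gaussian scores and allows the signs
to depend on the magnitudes. We also settle the role of ties: the theorem
holds if they are excluded, as in Thurstone's model, or broken by lot, and
it can fail if they count as losses.
\end{abstract}

\maketitle

\section{Introduction}

Small schools turn up unusually often at the top of tables of average test
scores, as one should expect from the fact that averages of few observations
fluctuate more \cite{Wai07}. Yet fluctuation confers no advantage in a duel.
Of two independent, continuous scores that are symmetric about the same
point, each is the better one half of the time. The advantage appears only
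when a third competitor enters.

The natural setting for this effect is the choice model of Thurstone
\cite{Thu27}. Items labeled by $[n] := \{1,\ldots,n\}$ receive random scores
$Z_1,\ldots,Z_n$, assumed to be almost surely distinct, and the lowest score
wins. Let $p_k$ be the probability that item $k$ wins. Evans, Rivest and
Stark \cite{ERS19} studied scores
\[
Z_k = S_k\,\eta_k(Y_k),
\]
built from exchangeable signs $S_k$, exchangeable stimuli $Y_k$ independent
of the signs, and response functions $\eta_1 \ge \cdots \ge \eta_n \ge 0$.
An item with a larger response function is called bolder. Their main result
\cite[Theorem~3.1]{ERS19} is that a single inequality on the law of the
signs forces $p_1 \ge \cdots \ge p_n$.

Related questions have been treated elsewhere. Gaba, Tsetlin and Winkler
\cite{GTW04} found, in a multinormal model, that variability helps a
contestant when fewer than half of the contestants win. Davydov and Rotar
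\cite{DR24} proved limit theorems for the label of the winner among many
independent scores. Comparing probabilities of rank orders by changing a
sign or transposing two coordinates is a classical technique; see Savage
\cite{Sav59} and Hollander, Proschan and Sethuraman \cite{HPS77}.

The only earlier proof of the general theorem that we know is the one in
\cite{ERS19}. After a perturbation that separates the magnitudes $|Z_k|$, it
writes $p_k = \bE[q(M_k)]$, where $M_k$ counts the magnitudes larger than
$|Z_k|$ and $q$ is computed from the law of the signs. It then checks that
$q$ is monotone, sums by parts, and shows that $M_i$ is stochastically
smaller than $M_j$ for $i<j$ by interchanging $\eta_i$ and $\eta_j$.

\emph{This note proves the theorem directly, by matching each outcome in
which boldness hurts with an outcome, at least as likely, in which it helps.}

We borrow two things from \cite{ERS19} for this proof: the interchange of
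$\eta_i$ and $\eta_j$, and the reformulation of the hypothesis on the signs
in their Remark~3.2. The matching replaces all of the other steps.

One point about the statement needs care. The absence of ties is assumed in
the abstract and introduction of \cite{ERS19}, but it is not repeated in
their Theorem~3.1. If it is dropped and a tie counts as a loss, that
statement is false. Our Theorem~\ref{T:main} has exactly their listed
hypotheses, is valid with or without ties, and gives their conclusion
whenever the lowest score is almost surely attained only once.

Section~\ref{S:example} shows the matching for nonrandom magnitudes.
Section~\ref{S:main} contains the theorem and its complete proof, and can be
read on its own. Section~\ref{S:independent} treats independent scores, and
Section~\ref{S:application} gives an application in which the signs and
magnitudes are dependent. Appendix~\ref{A:losses} gives the counterexample
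with ties. Appendix~\ref{A:lot} shows that the ordering always holds when
ties are broken by lot, which is what the argument of \cite{ERS19} yields
when ties can occur.

\section{Motivating example}
\label{S:example}

Let $Z_k = S_k a_k$, where $a_1 > \cdots > a_n > 0$ are constants and the
signs are exchangeable. Take $i<j$ and a sign pattern for which $j$ wins.
Then $S_i=+1$, and reversing both $S_i$ and $S_j$ makes $i$ the winner.

If $S_j$ was $-1$, the reversal only moves a minus sign, so the probability
of the pattern is unchanged. If $S_j$ was $+1$, then the winning score was
positive, so every sign was $+1$ and the new pattern has exactly two minus
signs. Hence $p_i \ge p_j$, provided that a given pattern with two minus
signs is at least as likely as the pattern with none.

For random magnitudes we use the same reversal, except that the second sign
to be reversed may belong to an item other than $j$.

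\section{Main theorem}
\label{S:main}

\begin{theorem}
\label{T:main}
Let $n \ge 2$ and $Z_k = S_k \eta_k(Y_k)$ for $k \in [n]$. Assume that:
\begin{itemize}
\item $Y = (Y_1,\ldots,Y_n)$ is exchangeable, with entries in a measurable
space $E$;
\item the functions $\eta_k : E \to [0,\infty)$ are measurable and
$\eta_1 \ge \cdots \ge \eta_n$ pointwise;
\item $S = (S_1,\ldots,S_n)$ is exchangeable, with entries in $\{-1,+1\}$;
\item $S$ is independent of $Y$;
\item $\bP\{S_1 = \cdots = S_{n-2} = +1,\ S_{n-1} = -1\}
\ge \bP\{S_1 = \cdots = S_{n-1} = +1\}$.
\end{itemize}
Put
\[
p_k := \bP\Big\{Z_k < \min_{\ell \ne k} Z_\ell\Big\},
\qquad
\bar p_k := \bP\Big\{Z_k \le \min_{\ell \ne k} Z_\ell\Big\}.
\]
Then $\bar p_i \ge p_j$ for all $i<j$. In particular, if a tie for the
lowest score has probability zero, then $p_1 \ge p_2 \ge \cdots \ge p_n$.
\end{theorem}

\begin{proof}
Let $N := \{k : S_k = -1\}$, and let $\pi_m$ be the probability that $N$
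equals a given set of size $m$. Splitting on the value of $S_n$, the last
hypothesis reads $\pi_1 + \pi_2 \ge \pi_0 + \pi_1$. Thus $\pi_2 \ge \pi_0$.

Fix $i<j$ and write $W_k := \eta_k(Y_k)$. Define $W'_k$ in the same way but
with the functions $\eta_i$ and $\eta_j$ interchanged, and put
$Z'_k := S_k W'_k$. Then
\begin{equation}
\label{E:monotone}
W'_i \le W_i, \qquad W'_k \ge W_k \quad (k \ne i).
\end{equation}
Consider the events
\begin{gather*}
A := \Big\{Z_i \le \min_{k \ne i} Z_k\Big\}, \qquad
B := \Big\{Z'_i < \min_{k \ne i} Z'_k\Big\}, \\
D_k := \{W_k < W_i,\ W'_i < W'_k\} \quad (k \ne i).
\end{gather*}
We have $\bP(A) = \bar p_i$. Also $\bP(B) = p_j$, because exchanging
$(S_i,Y_i)$ with $(S_j,Y_j)$ preserves the law of $(S,Y)$ and turns $B$ into
the event defining $p_j$.

\emph{If $B \setminus A$ occurs, then $N = \emptyset$ and some $D_k$ occurs.}
Indeed, some $k$ has $Z_k < Z_i$ and $Z'_i < Z'_k$. If $S_i = -1$, then
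$Z_k<0$, so $S_k = -1$ and \eqref{E:monotone} gives the contradiction
$Z'_k \le Z_k < Z_i \le Z'_i$. So $S_i = +1$, and $B$ forces every other
$Z'_\ell$ to be positive. Hence $N = \emptyset$, and the two inequalities
for $k$ say that $D_k$ occurs.

\emph{If $N = \{i,k\}$ and $D_k$ occurs, then $A \setminus B$ occurs.}
Indeed, $Z_i < Z_k \le 0 \le Z_\ell$ for $\ell \notin \{i,k\}$, while
$Z'_k < Z'_i$.

Each $D_k$ is determined by $Y$, so is independent of $N$, and the events
$\{N = \{i,k\}\}$ are disjoint. Therefore
\begin{equation}
\label{E:chain}
\bP(B \setminus A)
\le \sum_{k \ne i} \pi_0\, \bP(D_k)
\le \sum_{k \ne i} \pi_2\, \bP(D_k)
\le \bP(A \setminus B),
\end{equation}
and so $\bP(B) \le \bP(A)$.
\end{proof}

\begin{remark}
\label{R:weaker}
For a given pair $i,j$, the proof needs only three facts about the signs,
the stimuli and the nonnegative functions $\eta_k$: that $\eta_i \ge \eta_j$,
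that exchanging $(S_i,Y_i)$ with $(S_j,Y_j)$ preserves the law of $(S,Y)$,
and that
\begin{equation}
\label{E:conditional}
\bP\{N = \{i,k\} \mid Y\} \ge \bP\{N = \emptyset \mid Y\}
\quad \text{a.s., for each } k \ne i.
\end{equation}
To see this, replace the summands in \eqref{E:chain} by
$\bP(D_k \cap \{N = \emptyset\})$ and $\bP(D_k \cap \{N = \{i,k\}\})$.
So the signs need be neither fully exchangeable nor independent of $Y$. In
this generality an item's conditional chance of winning is no longer a
function of the rank of its magnitude, and the formula $p_k = \bE[q(M_k)]$
of \cite{ERS19} is not available.
\end{remark}

\begin{remark}
\label{R:strict}
The first inequality in \eqref{E:chain} is a union bound, which overcounts
wherever two of the events $D_k$ overlap. Subtracting one such overlap gives
\begin{equation}
\label{E:gap}
\bar p_i - p_j \ge \pi_0\, \bP(D_k \cap D_\ell)
\qquad \text{for distinct } k,\ell \in [n] \setminus \{i\}.
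\end{equation}
This shows how a third competitor creates a strict advantage. When $n=2$
there is only one event $D_k$, and nothing is overcounted.
\end{remark}

\section{Independent random variables}
\label{S:independent}

The next two results are Corollary~4.1 and Proposition~2.1 of \cite{ERS19},
with the absence of ties made explicit in the first. The deduction of the
first is theirs. The second now follows from \eqref{E:gap}.

\begin{corollary}
\label{C:independent}
Let $Z_k = S_k W_k$, where $S_1,\ldots,S_n,W_1,\ldots,W_n$ are independent.
Suppose that each sign $S_k$ equals $-1$ with the same probability
$\theta \ge \frac12$, that the $W_k$ are nonnegative and stochastically
nonincreasing in $k$, and that ties have probability zero. Then
$p_1 \ge \cdots \ge p_n$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{T:main} with the $Y_k$ independent and uniform on $(0,1)$
and with $\eta_k$ the quantile function of $W_k$. The last hypothesis holds
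because $(1-\theta)^{n-2}\theta \ge (1-\theta)^{n-1}$.
\end{proof}

\begin{corollary}
\label{C:Gaussian}
If $n \ge 3$ and $Z_1,\ldots,Z_n$ are independent centered Gaussian random
variables with standard deviations $\sigma_1 > \cdots > \sigma_n > 0$, then
$p_1 > \cdots > p_n$.
\end{corollary}

\begin{proof}
Let $S_k$ be the sign of $Z_k$, $Y_k := |Z_k|/\sigma_k$ and
$\eta_k(y) := \sigma_k y$. Fix $i<j$ and $k \notin \{i,j\}$. The strict
inequalities defining $D_j$ and $D_k$ hold when $Y_i = Y_j = 1$ and
$\sigma_k Y_k = (\sigma_i+\sigma_j)/2$, hence on a neighborhood of that
point. By \eqref{E:gap}, $p_i - p_j \ge 2^{-n}\,\bP(D_j \cap D_k) > 0$.
\end{proof}

\section{Application to randomized experiments}
\label{S:application}

In \cite[Section~5.1]{ERS19}, $n$ treatments are allotted to $n$ subjects by
a uniform random permutation $\Pi$. Treatment $k$ goes to subject $\Pi_k$
and produces the response $Z_k = S_k \eta_k(\Pi_k,U_k)$. Here the $U_k$ are
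uniform on $(0,1)$ and independent of each other and of $\Pi$, the functions
satisfy $\eta_1 \ge \cdots \ge \eta_n \ge 0$, and the signs are independent
tosses of a fair coin.

Remark~\ref{R:weaker} lets each subject have a different coin. Put
$Y_k := (\Pi_k,U_k)$, and suppose that, given $Y$, the signs are independent
with
\[
\bP\{S_k = -1 \mid Y\} = \theta_{\Pi_k},
\qquad \theta_1,\ldots,\theta_n \in [\tfrac12,1].
\]
Now $S$ may depend on $Y$. The pairs $(S_k,Y_k)$ are still exchangeable, and
\eqref{E:conditional} holds because
$\theta_u \theta_v \ge (1-\theta_u)(1-\theta_v)$ for all subjects $u,v$. So,
in the absence of ties, $p_1 \ge \cdots \ge p_n$. The treatment with the
largest magnitudes is the most likely to look best, although no treatment
has any influence on the sign of a subject's response.

\section{Discussion and Conclusions}

The ordering of the winning probabilities rests on a comparison between two
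kinds of sign pattern. Trading a bolder response function for a more timid
one can help an item only when there are no minus signs, and then only by
letting it slip below some rival. If that item and that rival carry the only
two minus signs, the same trade loses the contest. This explains why the
hypothesis of Evans, Rivest and Stark involves only $\pi_0$ and $\pi_2$, and
why the probabilities of the other patterns never have to be compared.

\appendix

\section{Ties counted as losses}
\label{A:losses}

The five listed hypotheses of Theorem~\ref{T:main} do not by themselves
imply $p_1 \ge \cdots \ge p_n$. Take $n=3$, fair signs, and $Y_k$ uniform on
$\{0,1\}$, with all six variables independent. Let
\[
\eta_1(y) = \eta_2(y) = 2+y, \qquad \eta_3(y) = 1+2y.
\]
All five hypotheses hold. The scores are independent, with $Z_1$ and $Z_2$
uniform on $\{\pm2,\pm3\}$ and $Z_3$ uniform on $\{\pm1,\pm3\}$. Count the
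outcomes in which item $2$ alone has the lowest score, according as that
score is $-3$, $-2$ or $2$. Do the same for item $3$ and the scores $-3$,
$-1$ and $1$. This gives
\[
p_2 = \frac{3\cdot3 + 2\cdot3 + 1\cdot1}{64} = \frac{16}{64},
\qquad
p_3 = \frac{3\cdot3 + 2\cdot2 + 2\cdot2}{64} = \frac{17}{64},
\]
so $p_2 < p_3$.

The proof in \cite{ERS19} uses the absence of ties when it asserts that the
winning probabilities of the perturbed scores converge to the $p_k$. Those
probabilities sum to $1$, whereas here $p_1+p_2+p_3 = 49/64$.

\section{Ties broken by lot}
\label{A:lot}

Let $G$ be the set of items with the lowest score. If the winner is drawn
uniformly from $G$, then item $k$ wins with probability
$r_k := \bE[\mathbf{1}\{k \in G\}/\#G]$. We show that the $r_k$ are the
limits produced by the perturbation of \cite{ERS19}, and that their ordering
follows from Theorem~\ref{T:main}.

\begin{proposition}
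Under the five listed hypotheses of Theorem~\ref{T:main},
$r_1 \ge r_2 \ge \cdots \ge r_n$.
\end{proposition}

\begin{proof}
Following \cite{ERS19}, take independent standard exponential variables
$T_1,\ldots,T_n$, independent of $(S,Y)$. For $\epsilon>0$, the scores
$S_k(\eta_k(Y_k) + \epsilon T_k)$ are almost surely distinct, and
Theorem~\ref{T:main} applies to them with stimuli $(Y_k,T_k)$. Almost
surely, for all small enough $\epsilon$, their winner is the item $J \in G$
that minimizes $S_k T_k$ over $G$. By bounded convergence, $\bP\{J = k\}$ is
nonincreasing in $k$.

It remains to check that, given $G$, the item $J$ is uniform on $G$. Fix
$K \subseteq [n]$ and $k,\ell \in K$, and condition on $Y$. The event
$\{G = K\}$ is impossible unless $\eta_k(Y_k) = \eta_\ell(Y_\ell)$. When
this equality holds, exchanging $(S_k,T_k)$ with $(S_\ell,T_\ell)$ preserves
the conditional law and carries $\{G = K,\ J = k\}$ to
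$\{G = K,\ J = \ell\}$. These two events are therefore equally likely, and
so $\bP\{J = k\} = r_k$.
\end{proof}

\end{document}
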